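# BLIND SOURCE EXTRACTION IN GAUSSIAN NOISE: CONVERGENCE FROM A BLIND START

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cruces, Cichocki and Castedo proposed a cumulant recursion that extracts $E$ out of $N$ independent sources at once. They showed that it is locally stable for step-sizes $\mu<1/2$ when the prewhitened mixing matrix has orthogonal columns. We prove that the same recursion converges to an extraction solution, with any prescribed probability less than one, from a suitably scaled random start that uses no knowledge of the individual sources. This holds for every $E\le N$, every constant $\mu\in(0,1/2]$ and Gaussian noise of any covariance, with an explicit bound on the number of iterations. We assume exact cumulants, full column rank mixing and nonzero kurtoses. The data are prewhitened with cumulants and padded with $E$ null channels, and each output is started within one kurtosis sign. Finally, we show that the start cannot be arbitrary: for real data with $E\ge57$ and 57 sources of one kurtosis sign, the recursion has a spurious attractor for every $\mu\in(0,1/2)$.

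## 1. INTRODUCTION

In Blind Source Extraction (BSE) one seeks only some of the independent sources of a linear mixture. The classical methods find one source and deflate [1, 2]. Cruces, Cichocki and Castedo [3] gave a recursion that updates $E$ outputs together and keeps them apart by means of a pseudo-inverse. Their main result (Theorem 2 of [3]) is that the extraction solutions are asymptotically stable when $\mu<1/2$. That theorem is local. Its proof also uses the orthogonality of the prewhitened mixing columns, which noise destroys in general. The later stability analyses in this line of work [4, 5] are local too.

Guarantees from a random start are known for other algorithms. Voss, Belkin and Rademacher [6, 7] handle arbitrary Gaussian noise, but recover one source at a time. Among simultaneous tensor iterations, Sharan and Valiant [8] periodically redraw the unconverged columns, and Auddy and Yuan [9] project and rerun the columns that have collided. Jin [10] excludes spurious local maxima of the $\ell_4$ norm on the orthogonal group, which concerns orthogonally constrained methods. None of these results covers the recursion of [3].

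In this paper we replace the local theorem of [3] by a convergence theorem from a blind start, valid in Gaussian noise (Theorem 2). The recursion is unchanged; we choose its input and its initial matrix. One implementation uses a constant step-size anywhere in the stable range, which turns out to be $0<\mu\le1/2$ (Theorem 1). A second one limits the step-size and treats all outputs alike. In both we determine which source each output extracts, and neither uses deflation, restarts or orthogonalization of the iterates. The iteration bounds are linear in $E$ up to logarithms. They are not smaller than those of deflation. To our knowledge this is the first non-local convergence theorem for the recursion with general $E$, and Theorem 3 gives its first spurious attractor.

We borrow the idea that small initial correlations make outputs select components greedily. It was established for gradient dynamics on the Stiefel manifold, with a fixed number of components, by Ben Arous, Gerbelot and Piccolo [11], for shallow networks in [12], and for tensor gradient flow with vanishing initialization by Yarotsky, Golikov and Gusev [13]. Our recursion is not a gradient descent, and one of its steps can multiply an entry by a large factor. We therefore use discrete comparison arguments in place of a differential equation.

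The signal model is
$$\mathbf x=\mathbf A_*\mathbf s+\mathbf g,\tag{1}$$
with real or complex zero-mean signals. The $M\times N$ matrix $\mathbf A_*=[\mathbf a_1,\dots,\mathbf a_N]$ has full column rank. The sources are independent, with finite fourth moments and $c_j=Cum(s_j,s_j^*,s_j,s_j^*)\ne0$. The noise $\mathbf g$ is Gaussian and independent of $\mathbf s$, with unknown covariance. As in the convergence analysis of [3], all statistics are exact.

Regarding notation, $[\mathbf C^{1,3}_{z,y}]_{ji}=Cum(z_j,y_i^*,y_i,y_i^*)$, and $\mathbf S_y$ is the diagonal matrix of the signs of the output kurtoses. We write $(\cdot)^+$ for the pseudo-inverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf X_i$ for column $i$ of $\mathbf X$. The function $\varphi(w)=|w|^2w$ acts entrywise. A prime marks the value after one iteration, and $C$ denotes absolute constants.

Section 2 recalls the recursion and adapts its input to the noise. Section 3 describes the two implementations and proves their convergence. Section 4 constructs the spurious attractor, and Section 5 concludes.

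## 2. THE EXTRACTION RECURSION IN GAUSSIAN NOISE

Given preprocessed data $\mathbf z$, the recursion of [3] acts on a matrix $\mathbf V$ with $E$ columns:
$$\mathbf U=\mathbf V^+,\qquad \mathbf y=\mathbf U\mathbf z,\qquad \mathbf V'=\mathbf V+\mu^{(n)}(\mathbf C^{1,3}_{z,y}\mathbf S_y-\mathbf V).\tag{2}$$

Let $[\mathbf V_{*L}|\mathbf V_{*R}]$ be the mixing matrix of $\mathbf z$, split into wanted and unwanted sources. Suppose that $\mathbf V$ equals $\mathbf V_{*L}$ up to column scaling. The component of $\mathbf C^{1,3}_{z,y}$ along $\mathbf V_{*R}$ is $\mathbf V_{*R}\,\mathrm{diag}(c_j)\,\varphi(\mathbf V_{*R}^H\mathbf U^H)$, which vanishes only if $\mathbf V_{*R}^H\mathbf V_{*L}=\mathbf 0$. Thus, for $E<N$ and covariance whitening of noisy data, the true columns are in general not a fixed point.

We use instead a version of the quasi-orthogonalization of [6]. Define
$$[\mathbf Q_x(\mathbf B)]_{pq}=\sum_{l,m}B_{lm}\,Cum(x_p,x_q^*,x_l^*,x_m).$$

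**Lemma 1** *The matrix $\mathbf Q=\mathbf Q_x(\mathbf Q_x(\mathbf R_{xx}^+)^+)$ is positive semidefinite of rank $N$. If $\mathbf W\mathbf Q\mathbf W^H=\mathbf I_N$, the columns of $\mathbf W\mathbf A_*$ are orthogonal.*

**Proof:** Gaussian cumulants of order four vanish, so $\mathbf Q_x(\mathbf B)=\sum_jc_j(\mathbf a_j^H\mathbf B\mathbf a_j)\mathbf a_j\mathbf a_j^H$. Since $\mathbf a_j$ lies in the range of $\mathbf R_{xx}$, we have $q_j=\mathbf a_j^H\mathbf R_{xx}^+\mathbf a_j>0$. Full column rank gives $\mathbf a_j^H\mathbf Q_x(\mathbf R_{xx}^+)^+\mathbf a_j=1/(c_jq_j)$. Hence $\mathbf Q=\mathbf A_*\mathrm{diag}(1/q_j)\mathbf A_*^H$, and $\mathbf O=\mathbf W\mathbf A_*\mathrm{diag}(q_j^{-1/2})$ is unitary. □

Thus $\mathbf W\mathbf x$ is a noisy mixture, through $\mathbf O$, of rescaled sources with cumulants $\kappa_j$, and
$$\mathbf Q_{Wx}(\mathbf I)=\mathbf O\,\mathrm{diag}(\kappa_j)\,\mathbf O^H.\tag{3}$$
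We multiply $\mathbf W$ by a scalar so that (3) has norm one. Put $k_j=|\kappa_j|\le1$ and $\rho=1/\min_jk_j$. The input of the recursion will be
$$\mathbf z=\begin{bmatrix}\mathbf W\mathbf x\\ \mathbf 0_E\end{bmatrix}.$$
The rows of $\mathbf V$ belonging to the $E$ null channels are multiplied by $1-\mu^{(n)}$ at each step. With our initialization they act as a decaying diagonal loading of the pseudo-inverse.

Recursion (2) commutes with unitary transformations of $\mathbf z$, so in the analysis we take $\mathbf O=\mathbf I$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the source directions and $\mathbf f_1,\dots,\mathbf f_E$ those of the null channels. The last $E$ rows of $\mathbf C^{1,3}_{z,y}$ vanish, and
$$[\mathbf C^{1,3}_{z,y}]_{ji}=\kappa_j\varphi(U_{ij}^*)\quad(j\le N),\qquad [\mathbf S_y]_{ii}=\mathrm{sign}\sum_{j\le N}\kappa_j|U_{ij}|^4.\tag{4}$$

An *extraction solution* has columns $v_i\mathbf e_{\pi(i)}$, where the *assignment* $\pi$ is injective and $|v_i|^4=k_{\pi(i)}$. It is a fixed point of (2), at which output $i$ contains only source $\pi(i)$ and Gaussian noise. The *error* of $\mathbf V$ with respect to $\pi$ is the largest tangent of the angles between $\mathbf V_i$ and $\mathbf e_{\pi(i)}$.

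## 3. EXTRACTING A GROUP OF SOURCES FROM A BLIND START

### 3.1. Two Implementations

Give each output a kurtosis sign, using each sign at most as many times as it occurs among the eigenvalues of (3). Let $\boldsymbol\Gamma$ be an $N\times E$ matrix with columns of norm at most one, each in the positive or negative spectral subspace of (3) according to its sign. These two subspaces carry no information about individual sources within a sign class. When all kurtoses share a sign, they impose no restriction. The start is
$$\mathbf V^{(0)}=\begin{bmatrix}\varepsilon\boldsymbol\Gamma\\ \mathbf I_E\end{bmatrix}\mathrm{diag}(\alpha_1,\dots,\alpha_E),\qquad \ell=\log(1/\varepsilon).\tag{5}$$

**Table 1:** BSE from a blind start, with $0<\mu\le1/2$.

1. Prewhitening: form $\mathbf z$ as in Section 2.
2. Directions: draw $E$ independent standard Gaussian vectors (circular for complex data). Project each on the subspace of its sign, and divide the resulting matrix by its Frobenius norm to obtain $\boldsymbol\Gamma$.
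3. Scales and step-size, in one of two ways.
   - **A (constant step):** $\mu^{(n)}=\mu$ and $\alpha_i=(1-\mu)^{-(2i-1)L}$, with $L=\lceil101\ell^2/\mu\rceil$.
   - **B (symmetric):** $\alpha_i=1$ and
$$\mu^{(n)}=\min\Big\{\mu,\frac2{2+b}\Big\},\qquad b=\max_i\ [\mathbf U\mathbf U^H]_{ii}\,\|Cum(\mathbf z,\mathbf z^H,y_i,y_i^*)\|.\tag{6}$$
4. Extraction: iterate (2) from (5).

The *score* of source $j$ at output $i$ is $\sigma_{ji}=k_j^{1/2}|\Gamma_{ji}|$, in the coordinates where $\mathbf O=\mathbf I$. It is *admissible* if the source and the output have the same sign; the other scores are zero. We call $\boldsymbol\Gamma$ *$\Lambda$-separated* when

- every admissible score is at least $1/\Lambda$, and
- of any two admissible scores in one row or one column, the smaller is at most $1-1/\Lambda$ times the larger.

The scores define two assignments. In $\pi_A$ the outputs choose in the order $1,\dots,E$, and each takes the free source with the largest score. In $\pi_B$ one repeatedly selects the largest remaining score and deletes its row and column. Both select only admissible scores, because no sign is used too often.

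Throughout, $\Lambda\ge\max\{100,N,\rho\}$.

### 3.2. Asymptotic Convergence

The first lemma describes one step for a column that is close to a source direction, whatever its length.

**Lemma 2** *Let $\mathbf V=(\mathbf J+\boldsymbol\Xi)\,\mathrm{diag}(v_i)$, where $v_i\neq0$, $\mathbf J^H\mathbf J=\mathbf I$, and all columns of $\boldsymbol\Xi$ have norm at most $m\le\Lambda^{-3}$. Then*
$$((\mathbf J+\boldsymbol\Xi)^+)^H=\mathbf J+\mathbf Z,\qquad\|\mathbf Z\|\le4\sqrt\Lambda\,m.\tag{7}$$
*Suppose that $\mathbf J_i=\mathbf e_i$ and $\Xi_{ii}=0$, and put $r_i=|v_i|/k_i^{1/4}$. A step of size $\mu\in(0,1/2]$ gives $\mathbf V_i'=v_i'(\mathbf e_i+\boldsymbol\Xi_i')$, with $\Xi'_{ii}=0$ and*
$$v_i'=v_i\big(1-\mu+\mu(1+\zeta)r_i^{-4}\big),\qquad|\zeta|\le13\sqrt\Lambda\,m\le0.01,\tag{8}$$
$$\|\boldsymbol\Xi_i'\|\le\frac{1-\mu+\mu r_i^{-4}/4}{1-\mu+\mu r_i^{-4}/2}\;m.\tag{9}$$

**Proof:** We have $\|\boldsymbol\Xi\|\le\sqrt\Lambda\,m\le10^{-5}$. The Gram matrix of $\mathbf J+\boldsymbol\Xi$ is $\mathbf I+\mathbf M$, with $\|\mathbf M\|\le2.1\|\boldsymbol\Xi\|$. Then $\mathbf Z=(\boldsymbol\Xi-\mathbf J\mathbf M)(\mathbf I+\mathbf M)^{-1}$, which proves (7).

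Column $i$ of $\mathbf U^H$ is $(\mathbf e_i+\mathbf Z_i)/v_i^*$. Since $k_i(1-\|\mathbf Z\|)^4>\|\mathbf Z\|^4$, its sign in (4) is that of $\kappa_i$. Column $i$ of $\mathbf C^{1,3}_{z,y}\mathbf S_y$ is therefore
$$v_ir_i^{-4}\big((1+\zeta)\mathbf e_i+\boldsymbol\chi\big),$$
where $1+\zeta=\varphi(1+Z_{ii})$, $\chi_i=0$ and $\|\boldsymbol\chi\|\le\Lambda\|\mathbf Z\|^3\le m/4$. Substitution in (2) gives (8), and (9) follows from $\mathrm{Re}(1+\zeta)\ge1/2$. □

**Lemma 3** *Suppose that the hypotheses of Lemma 2 hold for every column of the initial matrix, and that all step-sizes lie in $[\mu_-,1/2]$, with $\mu_->0$. Then the error never increases, $\min\{r_i,1/2\}$ never decreases, and $\mathbf V$ converges to an extraction solution. The error is at most $\Delta\in(0,1)$ after*
$$C\big(1+\max_i|\log r_i^{(0)}|+\log(1/\Delta)\big)/\mu_-$$
*iterations.*

**Proof:** By (9) the error does not increase, so Lemma 2 applies at every step. Dropping the index $i$ and writing $\mu$ for the current step,
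$$r'=|(1-\mu)r+\mu(1+\zeta)r^{-3}|.$$
If $r<1/2$, then $r+7\mu\le r'\le1+r^{-3}$. If $r\ge1/2$, then $1/2\le r'\le(1-\mu)r+9\mu$; for the lower bound consider $r\le1$ and $r>1$ separately. Hence $r$ enters $[1/2,10]$ within $C(1+|\log r^{(0)}|)/\mu_-$ steps and stays there. Once all columns have done so, (9) contracts the error by $1-\mu_-/C$ per step. This proves the iteration bound and shows that $\sum_n|\zeta^{(n)}|<\infty$. By (8), the phases converge.

It remains to show that $s=r^{-2}$ tends to one. On the interval just found,
$$|s'-f_\mu(s)|\le C|\zeta|,\qquad f_\mu(s)=\frac{s}{(1-\mu+\mu s^2)^2}.$$
For $s\ne1$, the value $f_\mu(s)$ differs from $s$ and lies between $s$ and $f_{1/2}(s)$. Moreover, $f_{1/2}(s)-s$ has the sign of $1-s$, and
$$2-s-f_{1/2}(s)=\frac{(1-s)^3(s^2+s+2)}{(1+s^2)^2}.$$
So $f_\mu(s)$ lies strictly between $s$ and $2-s$. (This is an enveloping argument in the sense of [14].) The continuous function $D(s,\mu)=|s-1|-|f_\mu(s)-1|$ is thus positive for $s\neq1$, and
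$$|s'-1|\le|s-1|-D(s,\mu)+C|\zeta|.\tag{10}$$
Summing (10) gives $D\to0$ along the iterations. By compactness, $s\to1$. □

As a first consequence, the local theorem of [3] extends to noise and to the endpoint $\mu=1/2$, which linearization cannot decide.

**Theorem 1** *With the input $\mathbf z$ of Section 2 and a constant step $\mu>0$, the set of extraction solutions with a given assignment is asymptotically stable if and only if $\mu\le1/2$.*

**Proof:** Let $\mu\le1/2$. Attraction follows from Lemma 3. If the start has error $m$ and all $r_i\in[1/2,10]$, then $\sum_n|\zeta^{(n)}|\le C\sqrt\Lambda\,m/\mu$, so (9) and (10) give stability. For $\mu>1/2$, rescale one column of a solution. Its normalized length obeys $r'=(1-\mu)r+\mu r^{-3}$ near $r=1$, where the derivative is $1-4\mu<-1$. □

### 3.3. Competition between Sources

From the start (5), the iterates keep the form $\mathbf V=[\mathbf X^T\ \mathbf I]^T\mathrm{diag}(\alpha_i)$, with $\alpha_i'=(1-\mu^{(n)})\alpha_i$. In particular, they have full rank. The first $N$ rows of $\mathbf U^H$ are $\mathbf F\,\mathrm{diag}(1/\alpha_i)$, where
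$$\mathbf F=\mathcal F(\mathbf X)=\mathbf X(\mathbf I+\mathbf X^H\mathbf X)^{-1}.$$

If each column of $\mathbf X$ is supported on the sources of its own sign, columns of opposite signs are orthogonal, and $\mathbf F$ has the same support property. By (4) this property persists, and (2) becomes
$$X_{ji}'=X_{ji}+\eta_ik_j\varphi(F_{ji}),\qquad \eta_i=\nu\alpha_i^{-4},\qquad\nu=\frac{\mu^{(n)}}{1-\mu^{(n)}}\le1.\tag{11}$$
Since $(\alpha_i')^{-4}=(1+\nu)^4\alpha_i^{-4}$ and $\|\mathbf F\|\le1/2$, at all times
$$4\eta_i\le(\alpha_i')^{-4}-\alpha_i^{-4}\le15\eta_i,\qquad\|\mathbf X_i-\varepsilon\boldsymbol\Gamma_i\|\le\alpha_i^{-4}/4.\tag{12}$$

We number the sources so that the assignment under study is $\pi(i)=i$, and call $d_i=X_{ii}$ the *pivots*. Assume $\varepsilon\le\Lambda^{-100}$ and put $\omega=\Lambda^{22}\varepsilon$. The next lemma compares an entry with a pivot. It places no limit on the growth in one step.

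**Lemma 4** *Suppose that $d_l\ne0$ and that, for some $h>0$,*
$$|F_{ll}-hd_l|\le\omega h|d_l|.\tag{13}$$
*Put $u=\eta_lk_lh^3|d_l|^2$ and $\gamma=|d_l'|/|d_l|-1$. Then $|\gamma-u|\le4\omega u$. Suppose further that $\eta_i=\eta_l$ and*
$$k_j^{1/2}|F_{ji}|\le hk_l^{1/2}|d_l|(t+\omega),\qquad\text{where }\ t=\frac{k_j^{1/2}|X_{ji}|}{k_l^{1/2}|d_l|}.\tag{14}$$
*Then, for every $\tau\ge t$ in the interval $[\Lambda^{45}\varepsilon^2,\,1-1/(2\Lambda)]$,*
$$t'\le\frac{\tau+\gamma\tau^{3/2}}{1+\gamma}.\tag{15}$$

**Proof:** By (11) and (13), $d_l'=d_l(1+u(1+\zeta))$ with $|\zeta|\le(1+\omega)^3-1\le4\omega$. This is the first claim. By (14),
$$(1+\gamma)t'\le\tau+u(\tau+\omega)^3.$$
On the stated interval $6\omega\le\sqrt\tau\le1-6\omega$, so $\sqrt\tau-\tau\ge3\omega$. Hence $\tau+\omega\le(1-2\omega)\sqrt\tau$, and $u(\tau+\omega)^3\le(1-4\omega)u\tau^{3/2}\le\gamma\tau^{3/2}$. □

### 3.4. Convergence from the Blind Start

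The following theorem is our main result.

**Theorem 2** *Consider model (1) with exact cumulants and $1\le E\le N$. Let $0<\mu\le1/2$, $\Lambda\ge\max\{100,N,\rho\}$ and $0<\varepsilon\le\Lambda^{-100}$. The matrix $\boldsymbol\Gamma$ of Table 1 is $\Lambda$-separated with probability at least $1-3N^3\sqrt\rho/\Lambda$. For every $\Lambda$-separated $\boldsymbol\Gamma$ and every $\Delta\in(0,1)$:*

*(A) Implementation A converges to an extraction solution with assignment $\pi_A$. Its error is at most $\Delta$ for all*
$$n\ge C\,\frac{E\ell^2+\log(1/\Delta)}{\mu}.$$

*(B) Implementation B converges to an extraction solution with assignment $\pi_B$, and eventually $\mu^{(n)}=\mu$. Its error is at most $\Delta$ for all*
$$n\ge C\Big(E\ell+\frac{\ell+\log(1/\Delta)}{\mu}\Big).$$

For failure probability $\delta$ one may take $\Lambda=100N^3\rho/\delta$ and $\varepsilon=\Lambda^{-100}$, so that $\ell\le C\log(2N\rho/\delta)$. The number $\rho$ is the condition number of (3). The noise, the mixing matrix and the source distributions enter the bounds only through $\log\rho$, and the kurtoses may coincide. Part (B) also proves, for this start, a tendency observed in the simulations of [3]: sources are favoured both by a large kurtosis and by a large initial presence in an output.

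**Proof of the probability bound:** Before normalization, the admissible entries of $\boldsymbol\Gamma$ are independent standard Gaussians. The logarithm of the ratio of two of their moduli has density $1/(\pi\cosh x)$ in the real case and $1/(2\cosh^2x)$ in the complex case. Both are at most $1/2$. So a given pair of scores violates separation with probability at most $|\log(1-1/\Lambda)|\le2/\Lambda$. There are at most $N^3$ pairs to consider.

After normalization, the admissible entries form a uniform unit vector in dimension at most $N^2$. Each has modulus below $x$ with probability at most $Nx$. Taking $x=\sqrt\rho/\Lambda$ and summing over the entries adds at most $N^3\sqrt\rho/\Lambda$. □

**Proof of (A):** Stage $i$ runs from time $2(i-1)L$ to time $2iL$. Until it begins, $\alpha_i^{-4}\le(1-\mu)^{4L}\le\varepsilon^2$, so (12) gives
$$\|\mathbf X_i-\varepsilon\boldsymbol\Gamma_i\|\le\varepsilon^2.\tag{16}$$
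Split $\mathbf X_i=\mathbf X_i^<+\mathbf X_i^\ge$ into its rows $j<i$ and $j\ge i$. For $j>i$, let $t_j$ be the ratio in (14) with $l=i$. We claim that throughout stage $i$:

- (a) for $l<i$, $\ \mathbf X_l+\mathbf f_l=d_l(\mathbf e_l+\boldsymbol\Xi_l)$ with $\|\boldsymbol\Xi_l\|\le2\varepsilon$;
- (b) $|d_i|\ge\varepsilon/(2\Lambda)$, $\ t_j\le1-1/(2\Lambda)$ for $j>i$, and $\|\mathbf X_i^<\|\le\frac32\varepsilon+\varepsilon^2|d_i|$.

We also claim that column $i$ satisfies (a) when the stage ends. We use induction on $i$. At the beginning of the stage, (a) comes from the preceding stage, and (b) follows from (16), separation and the definition of $\pi_A$.

*Step 1: (a) and (b) persist.* Let $\mathbf J$ have the orthonormal columns
$$\mathbf e_1,\dots,\mathbf e_{i-1},\quad\frac{\mathbf X_i^\ge+\mathbf f_i}{\|\mathbf X_i^\ge+\mathbf f_i\|},\quad\mathbf f_{i+1},\dots,\mathbf f_E.$$
By (a), (b), and (16) for the later columns, Lemma 2 applies with $m=2\varepsilon$. Inequality (9) preserves (a).

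Let $\mathbf P$ project onto the orthogonal complement of the columns of $\mathbf V$ other than the $i$th. These columns are orthogonal to $\mathbf f_i$, so $\mathbf P\mathbf f_i=\mathbf f_i$. The dual vector of $\mathbf X_i+\mathbf f_i$ is its projection by $\mathbf P$ divided by the squared norm of that projection. Hence $\mathbf F_i$ consists of the first $N$ entries of
$$h\,\mathbf P\mathbf X_i,\qquad h=(1+\|\mathbf P\mathbf X_i\|^2)^{-1}.$$

Applying (7) to the other columns shows that $\mathbf P$ is within $6\sqrt\Lambda\,m$ of the corresponding projector for $\mathbf J$. The latter maps $\mathbf X_i$ to $\mathbf X_i^\ge$. From (b) we get $\|\mathbf X_i^\ge\|\le\Lambda|d_i|$ and $\|\mathbf X_i\|\le5\Lambda|d_i|$. Therefore
$$\|\mathbf P\mathbf X_i-\mathbf X_i^\ge\|\le\Lambda^3\varepsilon|d_i|.\tag{17}$$

This implies (13), and (14) for all $j>i$. By Lemma 4, $|d_i|$ increases and the bound on $t_j$ persists. By (17), the norm $\|\mathbf X_i^<\|$ increases by at most
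$$\eta_i(h\Lambda^3\varepsilon|d_i|)^3\le\Lambda^{10}\varepsilon^3u|d_i|\le\varepsilon^2(|d_i'|-|d_i|).$$
Thus (b) persists.

*Step 2: the pivot grows during many steps.* Put $v=\alpha_i|d_i|$. By (b) and (17), $\varepsilon^2/(5\Lambda^2)\le h|d_i|^2\le2$. Since $u=\nu v^{-4}k_i(h|d_i|^2)^3$, Lemma 4 gives
$$\gamma=c\,\nu v^{-4},\qquad v'=(1-\mu)v+\mu c\,v^{-3},$$
for a time-dependent $c\in[\varepsilon^7,9]$.

In the middle of the stage $\alpha_i=1$, so $\varepsilon^2\le v\le1$ by (b) and (12). The bound $v\ge\varepsilon^2$ then persists. Indeed, $v'\ge v/2$ always, and $v'\ge v$ when $v<2\varepsilon^2$. Over the second half of the stage we therefore have $\gamma\le9\varepsilon^{-8}$ and, because $v'=(1-\mu)(1+\gamma)v$,
$$\sum\log(1+\gamma)\ge\mu L-2\ell\ge100\ell^2.$$
Put $\theta=\gamma/(1+\gamma)$. In this half of the stage, $\log(1+\gamma)\le\theta(1+\log(1+\gamma))\le10\ell\,\theta$. Hence
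$$\sum\theta\ge10\ell.\tag{18}$$
In particular, $|d_i|\ge\varepsilon^{-8}$ at the end of the stage.

*Step 3: the competitors disappear.* Begin the stage with $\tau=1-1/(2\Lambda)$ and set $\tau'=(1-\theta)\tau+\theta\tau^{3/2}$. By (15), $t_j\le\max\{\tau,\Lambda^{45}\varepsilon^2\}$ throughout. Since $\tau-\tau^{3/2}\ge\tau(1-\tau)/2$,
$$\frac{\tau'}{1-\tau'}\le\frac{\tau}{1-\tau}\cdot\frac{1-\theta(1-\tau)/2}{1+\theta\tau/2}\le\frac{\tau}{1-\tau}\,(1-\theta/3).$$
By (18), the stage ends with $\tau\le2\Lambda\varepsilon^3$, and so with $t_j\le\Lambda^{45}\varepsilon^2$. At that time
$$\|\boldsymbol\Xi_i\|\le\Lambda^{46}\varepsilon^2+\frac{1+\|\mathbf X_i^<\|}{|d_i|}\le2\varepsilon,$$
where $\boldsymbol\Xi_i$ is defined as in (a). This completes the induction.

At time $2EL$ all columns satisfy the hypotheses of Lemma 3. Moreover, $(1-\mu)^{2EL}\le\alpha_i\le1$ and $1\le|d_i|\le1+\alpha_i^{-4}$, by (a) and (12). Thus $|\log r_i|\le CE\ell^2$, and Lemma 3 gives (A). □

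**Proof of (B):** Now $\alpha_i=\alpha$ and $\eta_i=\eta$ do not depend on $i$. Each position $(j,i)$ with $j\ne i$ is deleted, in the construction of $\pi_B$, by a pivot $l\in\{i,j\}$. By separation, its ratio $t$ to this pivot is initially at most $1-1/\Lambda$. We always compare the entry with that pivot, which allows us to treat all outputs together.

Let $T$ be the sum of the values of $\eta$ used so far, and let $p_l=|d_l|/|d_l^{(0)}|$. Note that $\varepsilon/\Lambda\le|d_l^{(0)}|\le\varepsilon$. Define $B=\Lambda\varepsilon^{-1/2}$ and
$$\tau(p)=\Big(1+\frac{p^{1/6}}{6\Lambda}\Big)^{-6},\qquad \Phi(x)=\frac{x^4}4+\frac{3x^2}2+3\log x-\frac1{2x^2}.$$
The derivative of $\Phi$ is $(x+1/x)^3$. Consequently $\Phi_l=\Phi(|d_l|)-\Phi(|d_l^{(0)}|)$ satisfies, when $p_l\geq1$,
$$(|d_l|^4-1)/4\le\Phi_l\le\max\{|d_l|,B\}^4.\tag{19}$$

Let $n_1\le\infty$ be the first time at which all pivots have modulus at least $B$. We claim that up to and including this time, for all pivots and all other entries,
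$$p_l\ge1,\qquad t\le\tau(p_l),\qquad k_lT/100\le\Phi_l\le100k_lT.\tag{20}$$
This holds initially because $\tau(1)\ge1-1/\Lambda$. Assume it at a time $n<n_1$.

*Step 1: sizes.* Write $\mathbf X=\mathbf D+\mathbf R$, where $\mathbf D$ contains the pivots and $\mathbf R$ the other entries. Since $p\tau(p)\le(6\Lambda)^6$, we have $|R_{ji}|\le\sqrt\Lambda(6\Lambda)^6\varepsilon$, and so
$$\|\mathbf R\|\le\Lambda^{10}\varepsilon.\tag{21}$$
Some pivot is still below $B$, so (19) and (20) give $T\le100\Lambda B^4$. They then give $|d_l|\le\Lambda B$ for every $l$. It follows that
$$w_l:=\frac{|d_l|}{1+|d_l|^2}\ge\frac\varepsilon{2\Lambda},\qquad \Lambda^{45}\varepsilon^2\le\frac{\varepsilon^{3/2}}{2\Lambda^3}\le\frac1{2p_l}\le\tau(p_l)\le1-\frac1{2\Lambda}.\tag{22}$$

*Step 2: Lemma 4 applies.* The matrix $\mathcal F(\mathbf X)$ is the upper right block of
$$\tfrac12\big[(\mathcal H+\mathrm i\mathbf I)^{-1}+(\mathcal H-\mathrm i\mathbf I)^{-1}\big],\qquad\mathcal H=\begin{bmatrix}\mathbf 0&\mathbf X\\\mathbf X^H&\mathbf 0\end{bmatrix}.$$
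These resolvents have norm at most one for every $\mathbf X$. Using the resolvent identity twice, $\mathbf F$ differs by at most $\|\mathbf R\|^2$ from its first-order expansion
$$\mathcal F(\mathbf D)+(\mathbf I+\mathbf D\mathbf D^H)^{-1}\mathbf R(\mathbf I+\mathbf D^H\mathbf D)^{-1}-\mathcal F(\mathbf D)\mathbf R^H\mathcal F(\mathbf D).$$
The two linear terms vanish at the pivot positions. With $h=1/(1+|d_l|^2)$ we obtain
$$|F_{ll}-hd_l|\le\|\mathbf R\|^2,\qquad|F_{ji}|\le h|R_{ji}|+w_l\|\mathbf R\|/2+\|\mathbf R\|^2.$$
By (21) and (22), $\|\mathbf R\|^2\le2\Lambda^{21}\varepsilon\,w_l$. Hence (13) and (14) hold. Let $u_l$ and $\gamma_l$ be the quantities of Lemma 4.

*Step 3: effect of the step-size rule.* The matrix $Cum(\mathbf z,\mathbf z^H,y_i,y_i^*)$ is diagonal, with nonzero entries among the $\kappa_j|F_{ji}|^2/\alpha^2$. Therefore
$$\nu b=\max_{j,i}\ \eta k_j|F_{ji}|^2\psi_i,\qquad\psi_i=[(\mathbf I+\mathbf X^H\mathbf X)^{-1}]_{ii}\le1.\tag{23}$$
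Rule (6) gives $\nu b\le2$, with equality whenever $\mu^{(n)}<\mu$.

The matrix $\mathbf I+\mathbf X^H\mathbf X$ lies between $(1-\|\mathbf R\|)^2$ and $(1+\|\mathbf R\|)^2$ times $\mathbf I+\mathbf D^H\mathbf D$. So the term $(l,l)$ in (23) is within one percent of $u_l$. It follows that $0<\gamma_l\le3$ for every $l$.

By (14), any other term is at most $u_l(1+|d_l|^2)(t+\omega)^2$, where $l$ is its pivot. This is at most $1.1u_l$, since $t+\omega\le1$ and $|d_l|(t+\omega)\le\Lambda^{11}\varepsilon+\Lambda^{24}\varepsilon^{1/2}$. Thus, whenever $\mu^{(n)}<\mu$, some pivot at least doubles.

*Step 4: (20) persists.* We have $|d_l'|-|d_l|=(\gamma_l/u_l)\,\eta k_lw_l^3$. On $[|d_l|,4|d_l|]$ the derivative of $\Phi$ is within a factor 64 of $w_l^{-3}$. So $\Phi_l$ increases by an amount between $k_l\eta/100$ and $100k_l\eta$.

For the ratios, write $p=p_l$. Inequality (15), which is applicable by (22), reads
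$$p't'\le p\tau(p)+(p'-p)\tau(p)^{3/2}.$$
Bernoulli's inequality gives $\tau(4p)\ge\tau(p)^{4^{1/6}}$. Since $\frac76\cdot4^{1/6}<\frac32$, for $p\le x\le4p$ we have
$$\frac{d}{dx}\big(x\tau(x)\big)=\tau(x)^{7/6}\ge\tau(4p)^{7/6}\ge\tau(p)^{3/2}.$$
As $p'\le4p$, integration gives $p't'\le p'\tau(p')$. This proves (20).

*Step 5: counting the iterations.* Up to time $n_1$ the moduli of the pivots increase within $[\varepsilon/\Lambda,4\Lambda B]$. By Step 3, at most $CE\ell$ steps have $\mu^{(n)}<\mu$. Before time $n_1$, (12) gives $\alpha^{-4}\le1+15T\le1+1500\Lambda B^4$, so at most $C\ell/\mu$ steps have $\mu^{(n)}=\mu$. Hence $n_1\le C(E+1/\mu)\ell$.

At time $n_1$ the bound (21) still holds, so the error is at most $2/B\le\Lambda^{-3}$. By (19) and (20), $T\le100|d_i|^4/k_i$. Therefore
$$r_i^{-4}=k_i\alpha^{-4}/|d_i|^4\le1501,\qquad r_i\le4\Lambda^2B.$$
From then on, (7) shows that $b\le2\max_ir_i^{-4}$. The two monotonicity properties in Lemma 3 hold step by step for any step-size in $(0,1/2]$. They keep $b\le3002$, and so $\mu^{(n)}\ge\mu/1000$. Lemma 3 now gives convergence and the iteration bound. Finally $b\to1$, so (6) eventually selects $\mu$. □

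## 4. A SPURIOUS ATTRACTOR

One might expect (2) to converge to an extraction solution from almost every initial matrix, as the one-source iteration of [7] does. This is false, even without noise and with identically distributed sources. For $E=N$ and unit kurtoses, the real fixed points correspond to the Auerbach bases of $\ell_4^N$, which are studied in [15]. We construct one that attracts the recursion.

**Theorem 3** *Let the data be real, let $E\ge57$, and suppose that at least 57 sources have kurtoses of the same sign. For every constant $\mu\in(0,1/2)$, recursion (2), with or without the null channels, has an asymptotically stable fixed point at which 57 outputs are each a mixture of 57 sources. This point satisfies the stopping condition $\mathbf C^{1,3}_{y,y}\mathbf S_y=\mathbf I$ of [3].*

**Proof:** Consider first $E=N=57$, $\kappa_j=1$ and no null channels. The recursion is
$$\mathbf V'=(1-\mu)\mathbf V+\mu\varphi(\mathbf V^{-T}).$$

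*The fixed point.* Let $\boldsymbol\Pi$ be the point–line incidence matrix of the projective plane of order 7. It has size $57\times57$, eight ones in each row and column, and $\boldsymbol\Pi^T\boldsymbol\Pi=7\mathbf I+\mathbf 1\mathbf 1^T$. The polynomial $1-7(t+t^3)+42t^4$ is positive at $1/8$ and negative at $1/7$. Let $t$ be a root between these points, and set
$$\mathbf Y=a\big((1+t)\boldsymbol\Pi-t\,\mathbf 1\mathbf 1^T\big),\qquad a=(8+49t^4)^{-1/4}.$$
Two distinct lines share one point, each has seven further points, and 42 points lie on neither. Hence $\mathbf Y^T\varphi(\mathbf Y)=\mathbf I$, and $\mathbf H=\varphi(\mathbf Y)=\mathbf Y^{-T}$ is a fixed point. Its extraction matrix $\mathbf Y^T$ has no zero entry.

*The linearization.* Write a perturbation of $\mathbf H$ as the entrywise product $\mathbf Y\circ\mathbf Z$. To first order,
$$\mathbf Z'=(1-\mu)\mathbf Z-3\mu\mathcal B(\mathbf Z),\qquad\mathcal B(\mathbf Z)=\mathbf Y\circ\big(\mathbf Y(\mathbf Y\circ\mathbf Z)^T\mathbf Y\big).$$
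The operator $\mathcal B$ is self-adjoint for the Frobenius inner product. If $\mathbf Y\circ\mathbf Z=\mathbf D_1\mathbf H+\mathbf H\mathbf D_2$ with $\mathbf D_1,\mathbf D_2$ diagonal, then $\mathcal B(\mathbf Z)=\mathbf Y\circ(\mathbf D_1\mathbf Y+\mathbf Y\mathbf D_2)=\mathbf Z$. So the eigenvalue 1 has multiplicity at least $2\cdot57-1=113$.

*The other eigenvalues.* Split $\mathbf Z=\mathbf Z_{\rm in}+\mathbf Z_{\rm out}$ into its entries on and off the support of $\boldsymbol\Pi$. Let $\mathcal S$ be the subspace where all row and column sums of $\mathbf Z_{\rm in}$ vanish. Its codimension is at most 113. Put $c=a^4(1+t)^2\le8/49$.

For $\mathbf Z\in\mathcal S$ we have $\mathbf Y\mathbf Z_{\rm in}^T\mathbf Y=a^2(1+t)^2\boldsymbol\Pi\mathbf Z_{\rm in}^T\boldsymbol\Pi$. Two points lie on only one line. So at an incident position $(j,i)$, the entry of $\boldsymbol\Pi\mathbf Z_{\rm in}^T\boldsymbol\Pi$ is the $j$th row sum of $\mathbf Z_{\rm in}$, plus its $i$th column sum, minus $Z_{ji}$. It follows that $\mathcal B(\mathbf Z_{\rm in})_{\rm in}=-c\,\mathbf Z_{\rm in}$.

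The singular values of $\mathbf Y$ are $a(1+t)\sqrt7$ and $a(8-49t)\in(a,2a)$, so $\|\mathbf Y\|^2=7a^2(1+t)^2$. The entries of $\mathbf Y$ have modulus $a$ on the support of $\boldsymbol\Pi$ and $at$ off it. Hence the two mixed blocks of $\mathcal B$ have norm at most $7tc\le c$, and the remaining block has norm at most $7t^2c\le c$. Altogether,
$$\|\mathcal B(\mathbf Z)\|_F\le2c\|\mathbf Z\|_F\le\tfrac{16}{49}\|\mathbf Z\|_F\qquad(\mathbf Z\in\mathcal S).$$

By the min–max principle, at most 113 eigenvalues exceed $16/49$ in modulus, and these equal 1. Since $16/49<1/3$, every eigenvalue $\lambda$ of $\mathcal B$ satisfies $0<1+3\lambda\le4$. For $0<\mu<1/2$, all multipliers $1-\mu(1+3\lambda)$ lie in $(-1,1)$. Thus $\mathbf H$ is asymptotically stable.

*The general case.* Number 57 sources of equal sign first. Let the first $E$ rows of $\mathbf V$ be $\mathrm{diag}(k_j^{1/4})(\mathbf H\oplus\mathbf I_{E-57})$, and let the other rows vanish. By (4) this is a fixed point, near which $\mathbf S_y$ is constant. To first order, the upper $E\times E$ block of $\mathbf U^T$ is the inverse transpose of the upper block of $\mathbf V$. Also, $\varphi$ has zero derivative at zero.

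After removing the row factors, the linearization therefore decouples. The $57\times57$ block behaves as above, the other diagonal entries have multiplier $1-4\mu$, and all remaining entries have multiplier $1-\mu$. This proves stability. At a fixed point, $\mathbf C^{1,3}_{y,y}\mathbf S_y=\mathbf U\mathbf C^{1,3}_{z,y}\mathbf S_y=\mathbf U\mathbf V=\mathbf I$. □

## 5. CONCLUSIONS

With exact cumulants, cumulant prewhitening and the padded random start of Table 1, the recursion of [3] extracts any number of sources of nonzero kurtosis, with high probability, in Gaussian noise of any covariance. It does so for every constant step-size that is locally stable, and we have identified the limit and bounded the number of iterations. Theorem 3 shows that convergence from almost every initial matrix is false in general.

The result has limitations. Implementation A obtains a constant step by staggering the scales of the outputs, whereas the symmetric implementation B needs the limiter (6). We have not optimized the exponent in $\varepsilon\le\Lambda^{-100}$. It affects the iteration bounds only through constants, but the resulting scales are not a practical prescription. Finite data records and finite precision are not analyzed here.
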